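# Sharp Wasserstein Rates for the Gaussian Process Limit of Wide Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network with random weights converges to a Gaussian process as its width $n$ grows. We determine how fast, when the network is viewed as a random function on the sphere $S^{d-1}$ and the error is the quadratic Wasserstein distance over $L^2$. For one hidden ReLU layer with Gaussian weights, the distance has exact order $n^{-\min\{1,\,3/(2d-2)\}}$ in every fixed dimension $d\ge2$. For smooth activations with inner weights on the sphere, it has exact order $1/n$. When $d\ge5$, we show that the ReLU rate is also exact for random sign output weights, and for Gaussian networks of any fixed depth.

## 1 Introduction

The convergence of wide random networks to Gaussian processes, due to Neal [13], underlies much of deep learning theory. Eldan, Mikulincer and Schramm [8] posed its quantitative form in function space:

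> Given a random network $F_n$ of width $n$ and its limiting Gaussian process $G$, how small can a coupling make $\mathbb E\int (F_n(x)-G(x))^2\,dx$?

The square root of the optimum is the Wasserstein distance $W_2(F_n,G)$. It matters in at least two settings.

- (Bayesian learning) It measures the error in replacing a network prior by a Gaussian prior, however many inputs are later examined.
- (Simulation) It measures how well $n$ random features imitate a whole sample path.

For ReLU, the bound of [8] decays logarithmically in $n$. Klukowski [11] improved it to $O(n^{-3/(4d-2)})$. He also obtained $O(n^{-1/2})$ for polynomial activations, and the same up to logarithms for erf. For deep networks, Favaro et al. [10] proved $O(n^{-1/8})$ under a summability condition on the limiting spectrum. Further functional bounds appear in [6, 18]. On a fixed finite set of inputs, the rates $n^{-1/2}$ [2] and, under nondegeneracy, $1/n$ [17] are known, with constants that depend on the set. To our knowledge, the correct functional rate was not known for any of the usual non-polynomial activations. For ReLU, our answer is the following.

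> With one hidden layer and Gaussian weights, $W_2(F_n,G)$ has order $1/n$ when $d=2$, and order $n^{-3/(2d-2)}$ when $d\ge3$.

**Paper Outline.** Section 2 sets up the model. Section 3 states the main theorem and proves its upper bounds, and Section 4 proves that they are tight. Section 5 treats random signs and deep networks. We end with what remains open.

**Notation.** Let $H=L^2(S^{d-1})$ under the uniform probability measure, with norm $\|\cdot\|$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\|Z\|_k=(\mathbb E|Z|^k)^{1/k}$, and $Q^+$ for the pseudoinverse. The constants $c,C>0$ may change from line to line. They are universal in Propositions 1–3. Elsewhere they, like the constants in $\lesssim$ and $\asymp$, may depend on the dimension, activation, weight law and depth, but never on $n$.

## 2 Problem Definition

Fix $d\ge2$ and an activation $\sigma$ such that $\sigma_\theta(x)=\sigma(\theta\cdot x)$ is a nonconstant element of $H$. Consider
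$$F_n=\frac1{\sqrt n}\sum_{i=1}^n g_i\,\rho_i\,\sigma_{\theta_i}.\tag{1}$$
All variables are independent. The $g_i$ are standard Gaussian, the $\theta_i$ are uniform on the sphere, and the $\rho_i$ are copies of a scalar $\rho$ with $\mathbb E\rho^2=1$ and $\mathbb E\rho^{12}<\infty$. Let $G$ be the centered Gaussian element of $H$ with the same covariance. We study
$$W_2(F_n,G)=\inf_{\text{couplings}}\big(\mathbb E\|F_n-G\|^2\big)^{1/2}.$$

**Remark 1.** The choice $\rho=1$ gives inner weights on the sphere, as in [11]. For ReLU, $\sigma(t)=t_+$, the usual network $n^{-1/2}\sum_i g_i(w_i\cdot x)_+$ with $w_i\sim\mathcal N(0,I_d)$ equals $\sqrt d\,F_n$ with $\rho_i=|w_i|/\sqrt d$.

Let $Y_{\ell j}$, $1\le j\le D_\ell$, be orthonormal spherical harmonics of degree $\ell$. Recall that $\sum_jY_{\ell j}^2\equiv D_\ell\lesssim(1+\ell)^{d-2}$. By the Funk–Hecke formula,
$$\sigma_\theta=\sum_{\ell\ge0}c_\ell\sum_jY_{\ell j}(\theta)\,Y_{\ell j}$$
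for some numbers $c_\ell$. The covariance of $G$ has eigenvalue $c_\ell^2$ in degree $\ell$.

**Remark 2.** Let $\sigma(t)=t_+^a$ for an integer $a\ge0$, where $a=0$ is the step function. For large $\ell$, we have $|c_\ell|\asymp\ell^{-(d/2+a)}$ if $\ell-a$ is odd, and $c_\ell=0$ otherwise [1, Appendix D]. If $\sigma\in C^\infty[-1,1]$, then $c_\ell$ decays faster than every power.

## 3 Main Theorem

For $\beta>0$, put $s=(d-1)(\beta+\frac12)$.

**Theorem 1.** *Suppose that $|c_\ell|\lesssim(1+\ell)^{-s}$.*

*(i) If $\beta>1$, then $W_2(F_n,G)\asymp1/n$.*

*(ii) If $\beta<1$, then $W_2(F_n,G)\lesssim n^{-\beta}$. If also $|c_\ell|\gtrsim\ell^{-s}$ for all large $\ell$ of one parity, then $W_2(F_n,G)\asymp n^{-\beta}$.*

**Remark 3.** For $t_+^a$, the theorem applies with $\beta=(2a+1)/(2d-2)$, which never equals $1$. The exact rate is therefore $n^{-\min\{1,\,(2a+1)/(2d-2)\}}$. For tanh, erf and every other smooth nonconstant activation in (1), it is $1/n$.

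Given its hidden layer, the network is Gaussian with a random covariance. Coupling each such Gaussian to $G$ separately cannot beat $n^{-1/2}$, the size of the covariance fluctuation. However, a mixture over a centered random perturbation is much closer to the unperturbed Gaussian than its components are. This principle underlies the testing lower bounds of [5] for covariances and [15] for cross-covariances. The chi-square divergence used there can be infinite in our setting, so we prove a transport version. It says that each frequency band is nearly Gaussian and nearly independent of all lower bands.

*Proof of the upper bounds.* We apply Proposition 1 below to $\phi=\rho\,\sigma_\theta$. Let $H_m$ be spanned by the harmonics with $2^m\le1+\ell<2^{m+1}$ and $c_\ell\ne0$. The whitened coordinates of $\phi$ are $\pm\rho Y_{\ell j}(\theta)$, so $|z^{(m)}|^2\le C\rho^22^{m(d-1)}$. We may therefore take
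$$N_m=C2^{m(d-1)},\qquad \mu_m=C2^{-2ms},\qquad\text{so that}\quad\sqrt{\mu_mN_m}\lesssim N_m^{-\beta}.\tag{2}$$
Summing geometric series gives, for $x>0$ and fixed $0<a\neq\beta$,
$$\sum_mN_m^{-\beta}\min\{1,N_m/x\}^a\lesssim x^{-\min\{a,\beta\}}.\tag{3}$$
Proposition 1(b) and (3) with $a=1$ give both upper bounds. ∎

It remains to prove the following three propositions.

**Proposition 1.** *Let $\phi,\phi_1,\dots,\phi_n$ be i.i.d. in $H$, independent of the $g_i$, with $\mathbb E\|\phi\|^2<\infty$. Put $\Sigma=\mathbb E\,\phi\otimes\phi$, $\hat\Sigma=\frac1n\sum_i\phi_i\otimes\phi_i$ and $F=n^{-1/2}\sum_ig_i\phi_i$. Suppose the closure of the range of $\Sigma$ is an orthogonal sum of finite-dimensional $\Sigma$-invariant spaces $H_0,H_1,\dots$, with eigenvalues at most $\mu_m$ on $H_m$. Let $P_m$ project onto $H_0\oplus\dots\oplus H_m$, and let $z^{(m)}=\Sigma^{-1/2}P_m\phi$.*

*(a) If $\mathbb E|z^{(m)}|^4\le N_m^2$ for all $m$, then*
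$$\big\|W_2\big(\mathcal N(0,\hat\Sigma),\mathcal N(0,\Sigma)\big)\big\|_2\le C\sum_m\sqrt{\mu_mN_m}\,\min\{1,N_m/n\}^{1/2}.$$

*(b) If $\mathbb E|z^{(m)}|^{12}\le N_m^6$ for all $m$, then*
$$W_2\big(F,\mathcal N(0,\Sigma)\big)\le C\sum_m\sqrt{\mu_mN_m}\,\min\{1,N_m/n\}.$$

*Proof.* We replace one band at a time. Take an independent $G\sim\mathcal N(0,\Sigma)$ and set $F^{(m)}=P_mF+(I-P_m)G$, with $F^{(-1)}=G$. Then $F^{(m)}\to F$ in mean square.

Fix $m$, and write $N=N_m$ and $z_i=\Sigma^{-1/2}P_m\phi_i$. Define
$$V=\frac1{\sqrt n}\sum_ig_iz_i=(X,Y),\qquad Q=\frac1n\sum_iz_iz_i^T=I+\Delta.$$
Here $Y\in\mathbb R^q$ collects the coordinates in $H_m$ and $X\in\mathbb R^p$ the lower ones. Subscripts $x,y$ denote the corresponding blocks of a matrix. With $\gamma=\mathcal N(0,I_q)$, let
$$\mathcal D^2=\mathbb E\,W_2^2\big(\mathrm{Law}(Y\mid X),\gamma\big).$$
Moving $Y$ optimally while holding $X$ fixed produces a standard Gaussian vector independent of $X$. Hence $W_2(F^{(m)},F^{(m-1)})\le\sqrt{\mu_m}\,\mathcal D$.

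The same construction works conditionally on the $\phi_i$. Write $\hat{\mathcal D}$ for the resulting random version of $\mathcal D$. The independent coupling bounds both $\mathcal D^2$ and $\mathbb E\hat{\mathcal D}^2$ by $2q\le2\,\mathbb E|z_1|^2\le 2N$. By the triangle inequality, it suffices to assume $N\le n$ and prove, in cases (a) and (b) respectively,
$$\|\hat{\mathcal D}\|_2\le CN/\sqrt n,\qquad\mathcal D\le CN^{3/2}/n.\tag{4}$$

Given $X$ and the $z_i$, the law of $Y$ is $\mathcal N(AX,S)$, where
$$A=Q_{yx}Q_{xx}^+,\qquad B=Q_{yx}(Q_{xx}^+)^{1/2},\qquad S=Q_{yy}-BB^T\succeq0.$$
We follow the semigroup argument of [12]. Let $\xi\sim\gamma$ be independent and set $Y_t=e^{-t}Y+\sqrt{1-e^{-2t}}\,\xi$. For a law $\nu$ with finite second moment and its evolution $\nu_t$ under this map, the Otto–Villani estimate [14] states that
$$W_2(\nu,\gamma)\le\int_0^\infty\big\|\nabla\log(d\nu_t/d\gamma)\big\|_{L^2(\nu_t)}\,dt.$$
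For a smooth compactly supported vector field $v$, Gaussian integration by parts gives
$$\mathbb E\big[Y_t\cdot v(Y_t)-\operatorname{div}v(Y_t)\mid X\big]=\mathbb E\Big[v(Y_t)\cdot\Big(e^{-t}AX+\frac{e^{-2t}}{\sqrt{1-e^{-2t}}}(S-I)\xi\Big)\Bigm|X\Big].$$
So, for $\nu=\mathrm{Law}(Y\mid X)$, the gradient above is the conditional expectation of the inner parenthesis given $(X,Y_t)$. Both time-dependent coefficients integrate to $1$. Minkowski's and Jensen's inequalities yield
$$\mathcal D\le\big\|\mathbb E[AX\mid V,\xi]\big\|_2+\big\|\mathbb E[(S-I)\xi\mid V,\xi]\big\|_2.\tag{5}$$

Next we control $B$, allowing $Q$ to be singular. Let $b$ count the eigenvalues of $Q$ below $\frac12$, so that $b\le2^k\operatorname{tr}\Delta^k$ for even $k$. By interlacing, $Q_{xx}$ has at most $b$ such eigenvalues. Splitting its spectrum at $\frac12$ gives $BB^T=E_1+E_2$ with
$$0\preceq E_1\preceq2\Delta_{yx}\Delta_{xy},\qquad0\preceq E_2\preceq I+\Delta_{yy},\qquad\operatorname{rank}E_2\le b.$$
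For $j=1,2$, we have $\operatorname{tr}E_1^j\le2^j\operatorname{tr}\Delta^{2j}$. Since $(1+\delta)^j\le3+\delta^{2j}$, we also have $\operatorname{tr}E_2^j\le3b+\operatorname{tr}\Delta^{2j}$. Therefore
$$\operatorname{tr}BB^T\le C\operatorname{tr}\Delta^2,\qquad\|BB^T\|_F^2\le C\operatorname{tr}\Delta^4.\tag{6}$$

For (a), apply (5) with the $z_i$ fixed to get
$$\hat{\mathcal D}\le\|B\|_F+\|\Delta\|_F+\|BB^T\|_F.$$
Moreover, $\|BB^T\|_F^2\le\operatorname{tr}(BB^TQ_{yy})\le\operatorname{tr}BB^T+\|BB^T\|_F\|\Delta\|_F$. With (6), this shows $\hat{\mathcal D}\le C\|\Delta\|_F$. Since $\mathbb E\|\Delta\|_F^2\le\mathbb E|z_1|^4/n\le N^2/n$, the first half of (4) follows.

For (b), write $X=Q_{xx}^{1/2}\eta$, with $\eta$ standard Gaussian given the $z_i$. Using $\Delta_{yx}=Q_{yx}=BQ_{xx}^{1/2}$, we find
$$AX=\Delta_{yx}X-B\Delta_{xx}\eta,\qquad(S-I)\xi=\Delta_{yy}\xi-BB^T\xi.$$
By (6) and $\|B\Delta_{xx}\|_F^2\le\|BB^T\|_F\|\Delta_{xx}^2\|_F$, both subtracted terms have second moment at most $C\,\mathbb E\operatorname{tr}\Delta^4$. Thus (5) gives
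$$\mathcal D\le C(\mathbb E\operatorname{tr}\Delta^4)^{1/2}+\sum_{U\in\{(X,0),\,(0,\xi)\}}\big\|\mathbb E[\Delta U\mid V,\xi]\big\|_2.$$
Propositions 2 and 3 bound each term by $CN^{3/2}/n$. ∎

In the next two propositions we keep this notation and write $z$ for a copy of $z_1$. Thus $\mathbb Ezz^T=I$, $\mathbb E|z|^{12}\le N^6$ and $N\le n$. Let $\alpha_i=z_i^TQ^+z_i/n\in[0,1]$ be the leverage scores.

**Proposition 2.** *We have $\mathbb E\operatorname{tr}\Delta^4\le CN^3/n^2$ and $\|\alpha_1\|_4\le CN/n$.*

*Proof.* For a weight $w=w(z)\ge0$ and real $k\ge1$,
$$\operatorname{tr}\big(\mathbb E\,wzz^T\big)^k\le\mathbb E\,w^k|z|^2.\tag{7}$$
Indeed, for each unit eigenvector $e$, apply Jensen's inequality under the probability measure $\langle e,z\rangle^2d\mathbb P$, and sum over $e$.

Let $T_i=|z_i|^2z_iz_i^T$ and $T=\mathbb ET_1$. For symmetric matrices $A_i$ and independent signs $\varepsilon_i$, the noncommutative Khintchine inequality [4] states that $\mathbb E\operatorname{tr}(\sum\varepsilon_iA_i)^6\le15\operatorname{tr}(\sum A_i^2)^3$. After symmetrization, it gives
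$$\mathbb E\operatorname{tr}\Delta^6\le\frac C{n^6}\,\mathbb E\operatorname{tr}\Big(\sum_iT_i\Big)^3\le\frac C{n^6}\Big(n^3\operatorname{tr}T^3+3n^2\operatorname{tr}(T\,\mathbb ET_1^2)+n\,\mathbb E|z|^{12}\Big).$$
By (7), $\operatorname{tr}T^3\le N^4$. By the trace Hölder inequality with exponents $4$ and $4/3$, followed by (7), $\operatorname{tr}(T\,\mathbb ET_1^2)\le\mathbb E|z|^{10}\le N^5$. Hence $\mathbb E\operatorname{tr}\Delta^6\le CN^4/n^3$. Cauchy–Schwarz between the second and sixth powers proves the first claim.

The eigenvalues of $Q$ that are at least $\frac12$ contribute at most $2|z_i|^2/n$ to $\alpha_i$. The remaining parts $\alpha_i'$ lie in $[0,1]$ and satisfy $\sum_i\alpha_i'\le b$. By exchangeability,
$$\mathbb E(\alpha_1')^4\le\mathbb Eb/n\le64\,\mathbb E\operatorname{tr}\Delta^6/n\le C(N/n)^4.$$
This proves the second claim. ∎

The vector $\Delta U$ is typically of size $N/\sqrt n$. The next proposition shows that conditional averaging gains a further factor $\sqrt{N/n}$.

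**Proposition 3.** *For $U=(X,0)$ and for $U=(0,\xi)$, we have $\|\mathbb E[\Delta U\mid V,\xi]\|_2\le CN^{3/2}/n$.*

*Proof.* By duality, it suffices to bound $\mathbb E\langle u,\Delta U\rangle$ for bounded $u=u(V,\xi)$ with $\|u\|_2\le1$. Let $R=2(I+Q)^{-1}$, so that $0\preceq R\preceq2I$ and $RQR\preceq I$. We split
$$\Delta=R\Delta+\Delta^2(I+Q)^{-1}.$$

Consider the second term, and let $M=\Delta^4(I+Q)^{-2}$ be its square. An eigenvalue $\delta\ge-1$ of $\Delta$ gives the eigenvalue $\delta^4/(2+\delta)^2\le\min\{\delta^4,|\delta|^3\}$ of $M$. Let $\Pi$ project onto the $x$ coordinates. Given the $z_i$, the covariance of $U$ is $\Pi+\Pi\Delta\Pi$ or $I-\Pi$. The trace Hölder inequality and Proposition 2 give
$$\mathbb E\,U^TMU\le2\,\mathbb E\operatorname{tr}\Delta^4\le CN^3/n^2.$$
So this term contributes at most $CN^{3/2}/n$.

For the first term, take a fresh copy $z_0$. A star marks a quantity computed with $z_0$ in place of $z_1$, so $z_1$ is independent of all starred quantities. Exchangeability and $\mathbb Ez_1z_1^T=I$ give
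$$\mathbb E\langle u,RQU\rangle=\mathbb E\langle u,Rz_1\rangle\langle z_1,U\rangle,\qquad\mathbb E\langle u,RU\rangle=\mathbb E\langle u^*,R^*z_1\rangle\langle z_1,U^*\rangle.$$
Hence $\mathbb E\langle u,R\Delta U\rangle=J_1+J_2$, where
$$\begin{aligned}J_1&=\mathbb E\big[\langle u,Rz_1\rangle\langle z_1,U\rangle-\langle u^*,Rz_1\rangle\langle z_1,U^*\rangle\big],\\ J_2&=\mathbb E\,\langle u^*,(R-R^*)z_1\rangle\langle z_1,U^*\rangle.\end{aligned}$$

We need two sets of moment bounds. The first is
$$\|\langle u,Rz_1\rangle\|_2=\|\langle u^*,R^*z_0\rangle\|_2\le1,\qquad\|\langle u^*,R^*z_1\rangle\|_2\le2,\qquad\|\langle u^*,Rz_1\rangle\|_2\le2.\tag{8}$$
The first inequality follows from exchangeability and $RQR\preceq I$, and the second from independence. For the third, let $Q_-=Q-z_1z_1^T/n$. By Sherman–Morrison, $Rz_1$ equals $2(I+Q_-)^{-1}z_1$ times a scalar in $[0,1]$, and $z_1$ is independent of $(u^*,Q_-)$.

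The second set is
$$\|\langle z_1,U\rangle\|_4+\|\langle z_1,U^*\rangle\|_4\le C\sqrt N.\tag{9}$$
This is immediate for $U=(0,\xi)$. For $U=\Pi V$, both variables are centered Gaussian given $z_0,\dots,z_n$, with variance at most
$$\frac{|z_1|^4}n+\frac1n\sum_{i\in\{0,2,\dots,n\}}\langle\Pi z_1,z_i\rangle^2.$$
The first term has second moment at most $N^4/n^2\le N^2$. The second has second moment at most $N^2+\frac1n\mathbb E\langle\Pi z_1,z_0\rangle^4$. By (7), $\mathbb E\langle\Pi z_1,z_0\rangle^4\le\operatorname{tr}(\Pi T\Pi T)\le\operatorname{tr}T^2\le N^3$. This proves (9).

To bound $J_2$, use the resolvent identity $R-R^*=\frac1{2n}R^*(z_0z_0^T-z_1z_1^T)R$. It gives
$$|\langle u^*,(R-R^*)z_1\rangle|\le\frac1n\Big(|\langle u^*,R^*z_0\rangle|\,|z_0||z_1|+|\langle u^*,R^*z_1\rangle|\,|z_1|^2\Big).$$
Hölder's inequality with exponents $(2,4,4)$, together with (8) and (9), shows that $|J_2|\le CN^{3/2}/n$.

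To bound $J_1$, condition on $z_0,\dots,z_n,\xi$. Its two terms integrate the same function against $\mathcal N(0,Q)$ and $\mathcal N(0,Q^*)$. Let $f,f^*$ be their densities with respect to a common dominating measure. Apply Hölder's inequality with exponents $(2,4,4)$ to the weight $f+f^*$. By (8) and (9),
$$|J_1|\le C\sqrt N\Big(\mathbb E\int\frac{(f-f^*)^4}{(f+f^*)^3}\Big)^{1/4}\le C\sqrt N\,\|\varrho(f,f^*)\|_4,$$
where $\varrho(f,f^*)=\big(\int|f^{1/4}-(f^*)^{1/4}|^4\big)^{1/4}$.

The quantity $\varrho$ is a metric on laws. It is unchanged by invertible linear maps and by removing a common independent factor. Whitening on the range of $Q$ therefore gives
$$\varrho\big(\mathcal N(0,Q),\mathcal N(0,Q_-)\big)=\varrho\big(\mathcal N(0,1),\mathcal N(0,1-\alpha_1)\big)\le C\alpha_1.$$
The last step follows by differentiating in the variance when $\alpha_1\le\frac12$, and from $\varrho\le2$ otherwise. The pair $(Q^*,Q_-)$ has the same law as $(Q,Q_-)$. The triangle inequality and Proposition 2 now give $\|\varrho(f,f^*)\|_4\le CN/n$. Hence $|J_1|\le CN^{3/2}/n$. ∎

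## 4 Tightness of the upper bounds

Two separate obstructions give the lower bounds in Theorem 1.

### 4.1 Low Frequencies

Since $\sigma_\theta$ is nonconstant, $c_\ell\ne0$ for some $\ell\ge1$. Put $e=Y_{\ell1}$, $Z=\langle F_n,e\rangle/c_\ell$ and $Z'=\langle G,e\rangle/c_\ell$. Then
$$\mathbb EZ^4-\mathbb EZ'^4=\frac3n\big(\mathbb E\rho^4\,\mathbb Ee(\theta)^4-1\big)\gtrsim\frac1n,$$
because $e^2$ is nonconstant with mean one. The sixth moments of $Z$ and $Z'$ are bounded in $n$. So, under any coupling, Cauchy–Schwarz bounds the left side by $C\|Z-Z'\|_2$. Thus $W_2(F_n,G)\gtrsim1/n$, which completes part (i).

### 4.2 High Frequencies

After deconvolution by the activation, the network has substantial energy on $n$ small caps, while the Gaussian process is spread over the sphere. We state this in a form that also covers Section 5.

**Proposition 4.** *Let $\mathcal L$ consist of all sufficiently large integers of one parity, and suppose $|c_\ell|\gtrsim\ell^{-s}$ on $\mathcal L$. Let $F\in H$ and $\theta_1,\dots,\theta_n\in S^{d-1}$ be random, with*
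$$\mathbb E\big[\langle F,\psi\rangle^2\mid\theta_1,\dots,\theta_n\big]\ge\frac cn\sum_i\langle\sigma_{\theta_i},\psi\rangle^2\qquad\text{for all }\psi\in H.\tag{10}$$
*Let $G$ be centered, Gaussian and rotation invariant, with covariance eigenvalues $\lambda_\ell\lesssim c_\ell^2$ on $\mathcal L$. Then $W_2(F,G)\gtrsim n^{-\beta}$.*

*Proof.* Take a small $h>0$ and let $r=1-h$. Let $\mathcal T$ multiply degree $\ell$ by $r^\ell/c_\ell$ for $\ell\in\mathcal L$, and by zero otherwise. Its operator norm is $O(h^{-s})$, and $f\mapsto\mathcal Tf(x)$ is a bounded functional for each $x$. Recall the Poisson kernel
$$\mathcal P_r(\theta,x)=\sum_\ell r^\ell\sum_jY_{\ell j}(\theta)Y_{\ell j}(x)=\frac{1-r^2}{|x-r\theta|^d}.$$
We have $\mathcal T\sigma_\theta(x)=\frac12\big(\mathcal P_r(\theta,x)\pm\mathcal P_r(-\theta,x)\big)+O(1)$. For small $h$, this is at least $ch^{1-d}$ on the cap $|x-\theta|\le h$, whose measure is of order $h^{d-1}$.

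Let $E$ be the union of these caps around $\theta_1,\dots,\theta_n$. By (10),
$$\mathbb E\int_E(\mathcal TF)^2\ge c\,h^{1-d}.$$
Fix any coupling of $F$ and $G$, and extend it to include the $\theta_i$. Each $\mathcal TG(x)$ is centered Gaussian with variance at most $C\sum_\ell D_\ell r^{2\ell}\le Ch^{1-d}$. The measure of $E$ is at most $Cnh^{d-1}$. By Cauchy–Schwarz,
$$\mathbb E\int_E(\mathcal TG)^2\le C(nh^{d-1})^{1/2}\Big(\mathbb E\int(\mathcal TG)^4\Big)^{1/2}\le C(nh^{d-1})^{1/2}h^{1-d}.$$
Choose $h$ so that $nh^{d-1}$ is a sufficiently small constant. The triangle inequality gives $\mathbb E\|\mathcal T(F-G)\|^2\gtrsim h^{1-d}$. Hence $\mathbb E\|F-G\|^2\gtrsim h^{2s+1-d}\asymp n^{-2\beta}$. ∎

The network (1) satisfies (10) with equality and $c=1$, and has $\lambda_\ell=c_\ell^2$. This completes the proof of Theorem 1.

## 5 Other ReLU networks when $d\ge5$

For ReLU with $d\ge5$, we have $\beta=3/(2d-2)<\frac12$. Proposition 1(a) is then already sharp. We use it to treat two more models, keeping this value of $\beta$ throughout the section.

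### 5.1 Random Signs

The model of [8] has standard Gaussian inner weights $w_i$ and independent uniform signs $\varepsilon_i$ as output weights.

**Theorem 2.** *For $d\ge5$, the network $F(x)=n^{-1/2}\sum_i\varepsilon_i(w_i\cdot x)_+$ and its Gaussian limit $G$ satisfy $W_2(F,G)\asymp n^{-3/(2d-2)}$.*

*Proof.* Condition (10) holds, so Proposition 4 gives the lower bound. For the upper bound we use the martingale embedding method of [9]. Let $\phi_i(x)=(w_i\cdot x)_+$. By projecting onto finitely many bands and passing to the limit, we may assume that these lie in a space of finite dimension $k$.

Let $B_t$ be an independent Brownian motion in $\mathbb R^{n+k}$. For $i\le n$, let $\tau_i$ be the exit time of coordinate $i$ from $(-1,1)$, and realize $\varepsilon_i$ as the exit point. The function $\omega_t=\mathbb P(\tau_1\ge t)$ decays exponentially and integrates to $\mathbb E\tau_1=1$. We have
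$$F=\int_0^\infty\Gamma_t\,dB_t,$$
where $\Gamma_t$ has columns $\mathbf 1\{t\le\tau_i\}\phi_i/\sqrt n$ followed by $k$ zero columns.

By the Procrustes formula for $W_2$ between centered Gaussians, we can choose $\Gamma_t'$ as a measurable function of $(t,\Gamma_t)$ so that
$$\Gamma_t'\Gamma_t'^T=\omega_t\Sigma,\qquad\|\Gamma_t-\Gamma_t'\|_F=W_2\big(\mathcal N(0,\Gamma_t\Gamma_t^T),\mathcal N(0,\omega_t\Sigma)\big).$$
The martingale $\int\Gamma_t'\,dB_t$ has deterministic quadratic variation, so its terminal value has law $\mathcal N(0,\Sigma)$.

The thinned features $\mathbf 1\{t\le\tau_i\}\phi_i$ satisfy Proposition 1(a) with parameters $\omega_t\mu_m$ and $N_m/\sqrt{\omega_t}$, where $\mu_m,N_m$ are as in (2). By (3),
$$\big(\mathbb E\|\Gamma_t-\Gamma_t'\|_F^2\big)^{1/2}\lesssim\omega_t^{1/4}\,(n\sqrt{\omega_t})^{-\beta}.$$
Itô's isometry now gives $W_2^2(F,G)\lesssim n^{-2\beta}\int_0^\infty\omega_t^{1/2-\beta}\,dt\lesssim n^{-2\beta}$. ∎

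### 5.2 Deep Networks

Let $\sigma(t)=\sqrt2\,t_+$. With independent standard Gaussian weights, define for $1\le j\le n$
$$f_j^0(x)=w_j\cdot x,\qquad f_j^k=\frac1{\sqrt n}\sum_{i=1}^ng_{ji}^k\,\sigma(f_i^{k-1}).$$
The limit $G^k$ of $f_1^k$ has covariance $K_k(x\cdot x')$. Here $K_0(t)=t$ and $K_k=\kappa\circ K_{k-1}$, where $\kappa(\cos h)=\cos h+(\sin h-h\cos h)/\pi$ is the arc-cosine kernel [7].

**Theorem 3.** *For $d\ge5$ and any fixed number $L\ge1$ of hidden layers, $W_2(f_1^L,G^L)\asymp n^{-3/(2d-2)}$.*

*Proof.* We use a known spectral fact. For each $k\ge1$, the nonzero eigenvalues of $K_k$ satisfy
$$\lambda_\ell\asymp(1+\ell)^{-(d+2)}.\tag{11}$$
This is [1] for $k=1$ and [3, Corollary 2] for $k\ge2$.

For the lower bound, let $\mathbb E_\theta$ denote expectation given the directions $\theta_i=w_i/|w_i|$. For $k\ge2$, the conditional law of $f_1^{k-1}$ is symmetric. Since $\sigma(f)=(f+|f|)/\sqrt2$, the cross term vanishes and
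$$\mathbb E_\theta\langle f_1^k,\psi\rangle^2=\mathbb E_\theta\langle\sigma(f_1^{k-1}),\psi\rangle^2\ge\tfrac12\,\mathbb E_\theta\langle f_1^{k-1},\psi\rangle^2.$$
Condition (10) holds for $f_1^1$, and hence for $f_1^L$. By (11), Proposition 4 applies.

For the upper bound, consider the feature $\phi=\sigma(G^{k-1})$, whose second moment kernel is $K_k$. Use dyadic bands as in Section 3, omitting degrees with $\lambda_\ell=0$. We claim that Proposition 1(a) applies with the parameters (2). For $k=1$ this was shown in Section 3. For $k\ge2$, let $\phi_{\ge j}$ be the part of $\phi$ in degrees at least $j$. Then (11) and Proposition 5 below give
$$\big\||z^{(m)}|^2\big\|_2\lesssim\sum_{i\le m}2^{i(d+2)}\big(\mathbb E\|\phi_{\ge2^i-1}\|^4\big)^{1/2}\lesssim\sum_{i\le m}2^{i(d-1)}\lesssim2^{m(d-1)}.$$
This proves the claim. By (3),
$$\big\|W_2\big(\mathcal N(0,\hat\Sigma),\mathcal N(0,\Sigma)\big)\big\|_2\lesssim n^{-\beta}.\tag{12}$$

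We now induct over layers, as in [2]. Suppose $(f_i^{k-1})_i$ is coupled to i.i.d. copies $(G_i^{k-1})_i$, with $\mathbb E\|f_i^{k-1}-G_i^{k-1}\|^2\le\epsilon_{k-1}^2$ for each $i$. Initially $\epsilon_0=0$. Using the fresh weights $g^k_{ji}$, set
$$\tilde f_j=\frac1{\sqrt n}\sum_ig_{ji}^k\,\sigma(G_i^{k-1}).$$
Since $\sigma$ is $\sqrt2$-Lipschitz, $\mathbb E\|f_j^k-\tilde f_j\|^2\le2\epsilon_{k-1}^2$.

Given the coupled previous layer, the $\tilde f_j$ are i.i.d. $\mathcal N(0,\hat\Sigma)$. Transport each of them optimally and independently to $\mathcal N(0,\Sigma)$. The results are i.i.d. copies of $G^k$, and (12) gives $\epsilon_k\le\sqrt2\,\epsilon_{k-1}+Cn^{-\beta}$. Hence $\epsilon_L\lesssim n^{-\beta}$. ∎

**Proposition 5.** *For fixed $k\ge1$, the function $\phi=\sigma(G^k)$ satisfies $\mathbb E\|\phi_{\ge j}\|^4\lesssim(1+j)^{-6}$.*

*Proof.* Write $G=G^k$ and $K=K_k$. Since $\mathbb E\|\phi\|^4<\infty$, we may assume that $j$ is large. Let $(x,v)$ be a uniform orthonormal pair, and put
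$$x_\pm=x\cos h\pm v\sin h,\qquad\delta f=f(x_+)+f(x_-)-2f(x).$$
Averaging $f(x_+)$ over $v$ multiplies degree $\ell$ by a normalized Gegenbauer polynomial. That multiplier is $O((\ell h)^{-(d-2)/2})$ for $1/\ell\le h\le\pi/2$ [16, §7.33]. Taking $h=C/j$ makes it at most $\frac12$ in absolute value for all $\ell\ge j$. Consequently,
$$\|\phi_{\ge j}\|^2\le\int(\delta\phi)^2,$$
where the integral is over $(x,v)$.

Let $J=\max_\pm|G(x_\pm)-G(x)|$. If $|G(x)|>J$, the three values of $G$ have the same sign. Hence
$$(\delta\phi)^2\lesssim(\delta G)^2+Z,\qquad Z=J^2\,\mathbf 1\{|G(x)|\le J\}.$$
The formula for $\kappa$ gives $K(\cos h)=\cos h+O(h^3)$ by induction. Therefore
$$\mathbb E(\delta G)^2=6-8K(\cos h)+2K(\cos2h)=O(h^3).$$
Since $\delta G$ is Gaussian, Minkowski's inequality gives $\|\int(\delta G)^2\|_2\lesssim h^3$.

For the other term, take two pairs $(x,v)$ and $(x',v')$, with variables $J,Z$ and $J',Z'$. Write the six values of $G$ as linear functions of a standard Gaussian $\eta\in\mathbb R^6$. Then $G(x)=\langle e,\eta\rangle$ and $G(x')=\langle e',\eta\rangle$ for unit vectors with $\langle e,e'\rangle=K(x\cdot x')$. The increments have variance $O(h^2)$, so $J,J'\le Ch|\eta|$.

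The direction $\eta/|\eta|$ is independent of $|\eta|$, and its two-dimensional projections have bounded density. It follows that
$$\mathbb EZZ'\lesssim h^4\,\mathbb P\big(|\langle e,\eta\rangle|\le Ch|\eta|,\ |\langle e',\eta\rangle|\le Ch|\eta|\big)\lesssim\frac{h^6}{\sqrt{1-K(x\cdot x')^2}}.$$
The identity $\sigma(t)=(t+|t|)/\sqrt2$ shows that $0\le\kappa(t)\le(1+t)/2$. Thus $K\ge0$ and $1-K(t)\ge2^{-k}(1-t)$. The last display is therefore $O(h^6/|x-x'|)$, which is integrable over pairs of points on the sphere for $d\ge3$. Hence $\mathbb E(\int Z)^2\lesssim h^6$, and the proposition follows. ∎

## 6 Conclusion

We determined the exact functional Wasserstein rate for shallow networks with Gaussian output weights, for ReLU and its powers and for smooth activations, in every fixed dimension. For $d\ge5$, the ReLU rate is also exact with random signs and at any fixed depth. We leave open (a) the exact rate in those two models when $d\le4$, (b) the sharp dependence on dimension and depth when they grow with the width, and (c) the corresponding rates in the supremum norm.
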